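# Near-Optimal Heat Sources for Learned Diffusions on Image Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning to diffuse (LTD) selects the heat sources of a graph diffusion greedily, with a ratio of $1-1/e$ derived from submodularity. We show that on image graphs this ratio can be raised to $1-\varepsilon$. We treat the LTD objective without its discriminative regularizer. The results hold on every planar graph with arbitrary conductances, and on the LTD saliency graph with bounded parameters. For arbitrary source temperatures, guidance and opening costs, a randomized quasi-polynomial algorithm loses only an $\varepsilon$ fraction of the total temperature. For a common source temperature no lower than the guidance, and no costs, polynomial-time local search achieves $1-\varepsilon$ under constant guidance and $8/9-\varepsilon$ otherwise. No result requires a lower bound on the dissipation.

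**Index Terms**—Visual diffusion, heat source selection, approximation scheme, planar separator, local search

## 1 Introduction

In the LTD framework of Liu et al. [1], a few nodes of an image graph are held at prescribed temperatures, and the stable temperature of the other nodes serves as a saliency or object map. The sources are chosen to maximize the total temperature. Theorem 1 of [1] asserts that this objective is monotone and submodular, so that greedy selection has ratio $1-1/e$ [2].

This guarantee has three limitations. First, it makes no use of the geometry of an image. Second, it does not cover the objective with opening costs. Third, monotonicity can fail when the sources have different temperatures (Section 3.2), as they do in the saliency detector of [1].

Using the geometry is not straightforward. When the dissipation is small, each source can interact with arbitrarily many others, at any distance. Our key observation is that a random walk meets the hot regions of only a few sources. Walks can therefore play the role that shortest paths play in planar separator arguments. The contributions are as follows.

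1. We obtain ratio $1-\varepsilon$ in randomized quasi-polynomial time on image networks (Definition 1), for arbitrary temperatures and guidance. Opening costs are allowed, and submodularity is not needed.
2. On the same networks, with a common source temperature no lower than the guidance and no costs, we obtain $1-\varepsilon$ in polynomial time for constant guidance and $8/9-\varepsilon$ for general guidance.
3. We show that the first result covers the source selection problem of the saliency detector in [1], when its parameters are bounded.

The discriminative regularizer is omitted throughout, as it is in that detector.

## 2 A Brief Review of Source Selection

Kim et al. [3] proved submodularity for an unguided diffusion, and Gionis et al. [4] proved it for an opinion model equivalent to a guided one. Both use a common source temperature and obtain $1-1/e$. Recent work on related harmonic objectives has the same ratio [5], [6]. For a monotone submodular function minus costs, one can retain essentially $1-1/e$ of the submodular part [7].

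With unequal temperatures, the problem is an instance of cardinality-constrained assortment optimization under Markov chain choice. There the known ratio is $1/2-\varepsilon$ [8], [9]. We know of no better worst-case ratios for planar networks with unrestricted dissipation.

Baker's method [10] handles planar problems whose interactions have bounded range. Mahalanabis and Štefankovič [11] treat a related Gaussian selection problem under bounded treewidth. Separator-based local search gives approximation schemes for planar clustering [12] and geometric coverage [13], and our local search analysis follows that pattern.

Our dynamic program is in the spirit of Arora's [14]. It also uses total sensitivity [15] and Maurey's sampling argument (see [16]). The new ingredient is the use of the diffusion's own walks to obtain the separators.

## 3 Preliminaries

### 3.1 Notations and Definitions

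Let $V$ have $N\ge3$ nodes, with symmetric conductances $k(p,q)\ge0$ and $k(p,p)=0$. Let $z\ge0$ be the dissipation and $\lambda\ge0$ the fidelity weight, with $\kappa=z+\lambda>0$. Define
$$A(p,p)=\kappa+\sum_qk(p,q),\qquad A(p,q)=-k(p,q)\ \ (p\ne q),\qquad G=A^{-1}.$$
The matrix $G$ is symmetric, positive definite and entrywise nonnegative, and $G\mathbf1=\mathbf1/\kappa$.

The *walk* $X_t$ moves from $p$ to $q$ with probability $k(p,q)/A(p,p)$ and otherwise dies. Functions are zero after death. The process $G(X_t,o)$ is a bounded nonnegative supermartingale, and it is a martingale until the walk reaches $o$. Hence $G(p,o)\le G(o,o)$, and the maximal inequality gives
$$\Pr\nolimits_p\big[\max_tG(X_t,o)\ge x\big]\le G(p,o)/x.\tag{1}$$

A *packing* is a vector $\mu\ge0$, supported on the candidate set $F\subseteq V$, with $G\mu\le\mathbf1$. The *sensitivity* of $Y\subseteq V$ is
$$\sigma_\mu(Y)=\sum_o\mu_o\max_{y\in Y}G(y,o),$$
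where an empty maximum is zero.

**Definition 1.** Let $\Lambda\ge1$. A *$\Lambda$-image network* comes with a planar graph $P$ on $V$, a background set $B\subseteq V\setminus F$, and for each $p\notin B$ a *footprint* $D(p)\ni p$ that is connected in $P$. For all $p,q\notin B$ we require:

- (a) If $k(p,q)>0$, then $D(p)\cup D(q)$ is connected in $P$.
- (b) If $D(p)\cap D(q)\neq\emptyset$, then the walk from $p$ visits $q$ with probability at least $1/\Lambda$.

We also require:

- (c) $\sigma_\mu(B)\le\Lambda$ for every packing $\mu$.

Write $D(Y)=\bigcup_{p\in Y}D(p)$. By (b) and (1),
$$D(p)\cap D(q)\ne\emptyset\ \Longrightarrow\ G(q,o)\le\Lambda G(p,o)\ \text{ for all }o.\tag{2}$$
Every planar network, with any conductances and any $\kappa>0$, is a $1$-image network: take $D(p)=\{p\}$ and $B=\emptyset$.

### 3.2 Problem Statement

We are given guidance $u\ge0$, source temperatures $s_p$, costs $w_p\ge0$ and a budget $1\le n\le|F|$. All data are rational, with total length $|I|$. For $S\subseteq F$, the stable temperature $f$ solves
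$$(Af)(p)=\lambda u(p)\ \ (p\notin S),\qquad f(p)=s_p\ \ (p\in S).$$
This is equation (10) of [1]. Put
$$H(S)=\sum_pf(p),\qquad W(S)=\sum_{p\in S}w_p,\qquad\hat H=H-W.$$
These are the objectives of [1] with regularizer weight $\gamma=0$. A set $S\subseteq F$ is *feasible* if $|S|\le n$.

Without a condition on $s$, the function $H$ need not be monotone. Take two adjacent nodes with $s=u=(1,0)$. Then $H(\{1\})>1=H(\{1,2\})$.

## 4 Approximation Schemes for LTD

### 4.1 Sources as Packings

Let $e_S=G_{SS}^{-1}\mathbf1$, extended by zero, and let $b=(s-\lambda Gu)/\kappa$ on $F$. Then $f=\lambda Gu+\kappa G_{VS}G_{SS}^{-1}b_S$, so
$$H(S)=H(\emptyset)+b\cdot e_S,\qquad H(\emptyset)\ge0.\tag{3}$$
The vector $Ge_S$ lists the probabilities that the walk hits $S$. Applying $A$ to it gives $\kappa\le e_S(p)\le A(p,p)$ for $p\in S$. In particular, $e_S$ is a packing. The following converse parallels the nested decomposition of assortments in [17].

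**Lemma 1.** Let $\mu\ge0$ have support $T\subseteq F$, with $G\mu\le1$ on $T$. Then one can write $\mu$, in polynomial time, as a convex combination of vectors $e_S$ with $S\subseteq T$. In particular, $G\mu\le1$ everywhere.

### 4.2 Two Geometric Properties of Diffusion

The first property holds in every network.

**Lemma 2.** Fix a packing $\mu$, and let $Y$ be the set visited by the walk from any node. For every integer $j\ge1$,
$$\Pr[\sigma_\mu(Y)>j(3+2\ln N)]\le2^{-j}.$$

The second uses planarity.

**Lemma 3.** In a $\Lambda$-image network, let $T\subseteq F$, $\theta>0$ and $0<a\le J$ satisfy $\theta\sum_{o\in T}G(\cdot,o)\le J$. Define the *cores*
$$K_o=\{p:\theta G(p,o)\ge a\},\qquad K_o^+=\{p:\theta G(p,o)\ge a/2\},$$
and suppose that every $K_o^+$ avoids $B$. For any $\zeta\in(0,1)$, one can delete at most $\zeta|T|$ nodes of $T$ and split the rest into groups of size $O(\Lambda J^2a^{-2}\zeta^{-3})$, so that cores $K_o$ from different groups are disjoint and are not joined by a network edge.

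### 4.3 Main Result and Algorithms

**Theorem 1.** Consider a $\Lambda$-image network with $\gamma=0$, and let $0<\varepsilon<1$.

1. For arbitrary $s$, $u\ge0$ and $w\ge0$, a randomized algorithm running in time $|I|^{(\Lambda\log N/\varepsilon)^{O(1)}}$ returns a feasible $S$ such that, with probability at least $1/2$,
$$\hat H(S)\ge\max_{O\text{ feasible}}\big[(1-\varepsilon)H(O)-W(O)\big].$$
2. Suppose that all $s_p$ equal $\bar s>0$, that $\lambda u\le\kappa\bar s$, and that $\lambda u$ is constant. For fixed $\Lambda$ and $\varepsilon$, a deterministic polynomial-time algorithm returns a feasible $S$ with $H(S)\ge(1-\varepsilon)\max_{O\text{ feasible}}H(O)$.
3. If $\lambda u$ is not assumed constant, assertion 2 holds with ratio $8/9-\varepsilon$.

All proofs are in the Appendix. Repetition raises the success probability in assertion 1.

**Algorithm 1 (assertion 1).**

1. Sample polynomially many walks and use them to cluster the nodes.
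2. Discard candidates whose walk is likely to escape their cluster.
3. Split each cluster recursively along sampled walks.
4. Find a near-optimal sparse packing by dynamic programming over the splits.
5. Round the packing by Lemma 1.

**Algorithm 2 (assertions 2 and 3).** Let $Q$ be the auxiliary objective (7), and let $C=C(\Lambda,\varepsilon)$ be a large constant.

1. If $n\le C$, maximize $Q$ by enumeration.
2. Otherwise start from an $n$-set containing the best singleton.
3. While some $n$-set $S'\subseteq F$ has $|S\triangle S'|\le C$ and $Q(S')>(1+\frac{\varepsilon}{2n})Q(S)$, replace $S$ by $S'$.

## 5 Application to Saliency Detection

The saliency graph of [1] joins each superpixel to those within two steps in the adjacency graph $P$. It also turns a background set $B$, disjoint from $F$, into a clique. It is therefore not planar in general.

**Proposition 1.** Suppose that $P$ is planar with maximum degree $d$, and that all edges of the saliency graph have conductance in $[k_0,1]$. Then it is a $\Lambda$-image network with $\Lambda=2(d^2+1+\kappa)/k_0$.

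Connected superpixels, adjacent when they share a boundary segment, give a planar $P$. Gaussian similarities with a fixed bandwidth on a bounded color space give a $k_0$ independent of $N$. Thus, for bounded $d$, $\kappa$ and $1/k_0$, assertion 1 applies to the saliency problem of [1], including its temperatures $s=u$ and its adaptive penalty.

## 6 Limits of Approximation

The next statement is a routine adaptation of known reductions [4], [5]. It shows that some restriction on the graph is needed, and that planarity does not make the problem exactly solvable.

**Proposition 2.** Let $s\equiv1$, $\lambda=0$ and $\kappa=1$, with unit conductances. Maximizing $H$ is APX-hard on cubic graphs and NP-hard on planar cubic graphs.

## 7 Conclusions and Future Work

On image networks, heat sources for the unregularized LTD objective can be selected almost optimally, however far heat travels. The running times are large, and we make no claim of practical speed. We do not obtain a polynomial-time scheme for arbitrary temperatures and guidance, and we do not treat $\gamma>0$. Both questions remain open.

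## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** We use induction on $|T|$, starting from $e_\emptyset=0$. Let $t=\min_{p\in T}\mu_p/e_T(p)$. Then $\mu-te_T\ge0$, and on $T$ we have $0\le G(\mu-te_T)\le1-t$. If $t=1$, this forces $\mu=e_T$. Otherwise $(\mu-te_T)/(1-t)$ satisfies the hypothesis and has smaller support. ∎

**Proof of Lemma 2.** Each function $\mu_oG(\cdot,o)$ takes values in $[0,1]$. Integrating the tail bound (1) over $[1/N,1]$ gives
$$\mathbb E_p\max_t\mu_oG(X_t,o)\le1/N+\mu_oG(p,o)\ln N.$$
Summing over $o$ gives $\mathbb E\,\sigma_\mu(Y)\le1+\ln N$.

Stop the walk when the sensitivity of its visited set first exceeds $2+2\ln N$. This happens with probability at most $1/2$. Sensitivity is subadditive and is at most $1$ on singletons, so it is at most $3+2\ln N$ at that time. Restart the count and apply the strong Markov property $j$ times. ∎

**Proof of Lemma 3.** Nodes with empty cores form singleton groups, so assume that all cores are nonempty.

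Each $K_o$ contains $o$ and is connected in the network. Otherwise, take a component not containing $o$ and a maximizer of $G(\cdot,o)$ on it. The value there is a strictly substochastic average of values that are no larger, which is impossible. By (a), $D(K_o)$ is connected in $P$.

Join $o,o'\in T$ if $D(K_o)$ and $D(K_{o'})$ intersect or are adjacent in $P$, and call the resulting graph $\mathcal T$. By (a), cores that intersect or are joined by a network edge give an edge of $\mathcal T$.

*Paths that meet few cores.* Start the walk at $p\in K_o$ and stop it when it reaches $o$, leaves $K_o^+$ or dies. By optional stopping, it reaches $o$ with probability at least $a/(2J)$.

Say that a path *notices* $o'$ if $\theta G(\cdot,o')\ge a/(2\Lambda)$ somewhere on it. By (1), the walk notices at most $2\Lambda J/a$ nodes of $T$ in expectation. So some path from $p$ to $o$ inside $K_o^+$ notices at most $\chi=4\Lambda J^2/a^2$ nodes.

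For an edge $oo'$ of $\mathcal T$, choose $p\in K_o$ and $p'\in K_{o'}$ with $D(p)\cup D(p')$ connected. Let $Z_{oo'}$ be the footprint of the two corresponding paths. It is connected, contains $o$ and $o'$, and lies in $D(K_o^+)\cup D(K_{o'}^+)$. By (2), it meets $D(K_{o''}^+)$ for at most $2\chi$ nodes $o''$. Call these its *conflicts*.

*Sparsity.* We use Clarkson–Shor sampling [18]. Select each node of $T$ independently with probability $1/(4\chi)$. Keep an edge if both ends are selected and none of its other conflicts is. Each edge is kept with probability at least $1/(32\chi^2)$.

Draw each kept edge $oo'$ along a path in $Z_{oo'}$. It avoids the other selected nodes, and kept edges without a common end are drawn disjointly. By the Hanani–Tutte theorem [19], a graph with such a drawing is planar. Taking expectations in Euler's bound gives
$$\frac{|E(\mathcal T)|}{32\chi^2}\le\frac{3|T|}{4\chi},\qquad\text{so}\qquad|E(\mathcal T)|\le24\chi|T|.$$

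*Separation.* Delete the nodes of degree above $\Delta=96\chi/\zeta$. There are at most $\zeta|T|/2$ of them.

After adding to each $D(K_o)$ the midpoints of its incident edges, $\mathcal T$ is an intersection graph of connected subsets of a planar graph. Lee [20] proved that any such graph with $m$ edges has a set of $O(\sqrt m)$ nodes whose removal leaves no component with more than two thirds of the nodes. Apply this recursively to every component with more than $r$ nodes.

A split of a component with $t$ nodes costs $O(\sqrt{\Delta/t})$ per node, and component sizes decrease geometrically. So $O(|T|\sqrt{\Delta/r})$ nodes are deleted in total. This is at most $\zeta|T|/2$ for a suitable $r=O(\Delta/\zeta^2)$. The remaining components are the groups. ∎

## Appendix B: Proof of Theorem 1, Assertion 1

We prove the bound with $6\varepsilon$ in place of $\varepsilon$, for rational $\varepsilon<1/6$. Fix a maximizing set $O$. Let $\mu^0$ be $e_O$ with the entries where $b_p\le0$ set to zero. Then $\mu^0$ is a packing and $b\cdot\mu^0\ge b\cdot e_O$.

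**Step 1: sampling.** A *trace* is the set of nodes that a walk visits before it dies or enters $B$. Its footprint is connected by (a). The law of the next new node is given by a linear system, so a trace can be sampled in polynomial time, up to a negligible error in distribution.

Sample $O(N/\varepsilon^2)$ traces from each node outside $B$. Each of the following events has probability at least $0.9$.

- For all $p\notin B$ and all $U\subseteq V$, the fraction of traces from $p$ contained in $U$ is within $\varepsilon$ of its expectation. This follows from Hoeffding's inequality and a union bound.
- Every sampled trace has $\mu^0$-sensitivity at most $\sigma_0=O(\log^2(N/\varepsilon))$. This follows from Lemma 2.

**Step 2: clustering.** Join two nodes of $V\setminus B$ by a *hop* if they lie in a common sampled trace. We use standard random ball carving [21]. Repeatedly choose an unassigned center, draw a radius from the geometric law on $\{0,1,\dots\}$ with parameter $\varepsilon^2/10$, and form a cluster from the unassigned nodes within that hop distance.

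With probability at least $0.9$, all radii are at most $R=\lceil10\varepsilon^{-2}\ln(10N)\rceil$. If they are not, return $\emptyset$.

A sampled trace has hop diameter at most $1$. By memorylessness, the first cluster to meet it contains it with probability at least $1-\varepsilon^2/10$. So for each $p$, with probability at least $1-\varepsilon/10$, at most an $\varepsilon$ fraction of its traces leave its cluster. By Markov's inequality, with probability at least $0.9$ the nodes for which this fails contribute at most $\varepsilon\,b\cdot\mu^0$ to $b\cdot\mu^0$.

The four events hold together with probability above $1/2$, and we assume them from now on. Let $F'$ consist of the candidates whose trace leaves their cluster with true probability at most $2\varepsilon$. This set is computable by linear algebra, and
$$\sum_{p\in F'}b_p\mu^0_p\ge(1-\varepsilon)\,b\cdot\mu^0.\tag{4}$$

**Step 3: splitting a cluster.** Let $\mathcal C$ be a cluster and let $U\subseteq\mathcal C$ with $|U|\ge2$. We construct a partition $U=U_1\cup U_2$ and a set $Y_U$ with three properties:

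- $|U_1|,|U_2|\le3|U|/4$;
- every network path inside $\mathcal C$ from $U_1$ to $U_2$ meets $Y_U$;
- $\sigma_{\mu^0}(Y_U)\le11(R+1)\Lambda\sigma_0$.

Let $P'$ be the subgraph of $P$ induced by the footprints of the sampled traces that come within $R$ hops of the center of $\mathcal C$. It contains $D(\mathcal C)$. Each node $v$ of $P'$ has a path $Z_v$ in $P'$ to the center that is covered by the footprints of at most $R+1$ sampled traces.

If $|U|\le11$, split $U$ evenly and let $Z=\bigcup_{v\in U}Z_v$.

Otherwise we use a mod-2 form of the fundamental-cycle argument of [22]. Extend $P'$ to a triangulation of the sphere on the same nodes. Assign each node of $U$ to an incident face, and weigh a set of faces by the number of nodes assigned to it. For an edge $e=vv'$, the mod-2 sum $Z_v+e+Z_{v'}$ has even degrees. It therefore bounds two complementary sets of faces. Let $\Phi_e$ be the lighter one.

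Suppose that every $\Phi_e$ weighs less than $|U|/4$. For a face $\phi$ with edges $e_1,e_2,e_3$, the sum $\Phi_{e_1}+\Phi_{e_2}+\Phi_{e_3}+\{\phi\}$ has no boundary. Its weight is less than $3|U|/4+3\le|U|$, so it is empty. Add these identities over all faces. Each $\Phi_e$ occurs twice, so the set of all faces is empty, a contradiction.

Hence for some edge $vv'$, both sides weigh at most $3|U|/4$. Split $U$ by side and put $Z=Z_v\cup Z_{v'}$. A node outside $Z$ has all its faces on one side, so every path in $P'$ from $U_1$ to $U_2$ meets $Z$.

In both cases let $Y_U=\{p\notin B:D(p)\cap Z\neq\emptyset\}$. The path property follows from (a), and the sensitivity bound follows from (2).

Now build a binary tree of subsets of $F'$, with singleton leaves. First halve the list of clusters that meet $F'$ repeatedly, taking $Y_U=\emptyset$. Then apply the construction above inside each cluster. The depth is $\ell=O(\log N)$.

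**Step 4: a simpler matrix.** Put
$$\Theta=\Lambda+11(R+1)\Lambda\sigma_0,\qquad\eta=\frac{\varepsilon}{2(\ell+1)\lceil\Theta\rceil},\qquad g_U(q)=\max_{y\in Y_U\cup B}G(y,q).$$
Define $\tilde G$ on $F'$ by $\tilde G(p,p)=G(p,p)$ and, when $p$ and $q$ lie in different children of $U$,
$$\tilde G(p,q)=\min\{G(p,q),g_U(q)\}+\eta\,g_U(q).$$
By Step 3 and (c), $\sum_q\mu^0_qg_U(q)\le\Theta$ for each $U$. So every $\mu$ supported on $F'$ with $0\le\mu\le\mu^0$ satisfies
$$\tilde G\mu\le1+\eta\ell\Theta\le1+\varepsilon.\tag{5}$$

Conversely, for every $\mu\ge0$ supported on $F'$,
$$\max_VG\mu\le\frac{\max_{F'}\tilde G\mu}{1-2\varepsilon}.\tag{6}$$
To prove this, let $p$ and $q$ lie in different children of $U$. Stop the walk from $p$ as soon as it is in $Y_U\cup B$ or outside the cluster of $p$. It cannot visit $q$ earlier. If $\tau$ is the exit time from the cluster, optional stopping gives
$$G(p,q)\le\tilde G(p,q)+\mathbb E_p\big[G(X_\tau,q);\,X_\tau\in V\setminus B\big].$$
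The event on the right has probability at most $2\varepsilon$. Thus $(G\mu)(p)\le(\tilde G\mu)(p)+2\varepsilon\max_VG\mu$. By Lemma 1, the maximum of $G\mu$ is attained on the support of $\mu$, and (6) follows.

**Step 5: few fields suffice.** Restrict each $\mu_p$ to $0$ and the values $\kappa(1+\varepsilon)^j\le A(p,p)$ with $j\ge0$. For a nonroot tree node $U$, let $\varphi_U$ be the restriction of $\tilde G(\mu|_U)$ to $F'\setminus U$. We construct a list, independent of $\mu$, that always contains a vector $\psi$ with
$$\varphi_U\le\psi\le(1+\eta)\varphi_U.$$

The set $F'\setminus U$ is the disjoint union of at most $\ell$ *side blocks*: the siblings of $U$ and of its ancestors. Consider a side block with parent $U'$, and put $t=\sum_{q\in U}\mu_qg_{U'}(q)$. If $t=0$, then $\varphi_U$ vanishes on the block. Otherwise, on the block, $\varphi_U/t$ is a convex combination of the columns $\tilde G(\cdot,q)/g_{U'}(q)$. Their entries lie in $[\eta,1+\eta]$.

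By Hoeffding's inequality, some average of $O(\eta^{-4}\log N)$ columns approximates this combination within $\eta^2/8$ in every entry, hence within a factor $1\pm\eta/8$. Round $t$ up to a power of $1+\eta/8$, multiply by this average, and divide by $1-\eta/8$. The result has the required accuracy on the block.

Enumerating these choices for all side blocks gives a list of size $|I|^{(\Lambda\log N/\varepsilon)^{O(1)}}$.

**Step 6: dynamic programming.** Give each leaf a value $\mu_p$, and give each nonroot tree node a label $\psi_U$ from its list. Call the assignment *valid* if:

1. at each nonroot leaf $p$, $\psi_{\{p\}}\ge\mu_p\tilde G(\cdot,p)$ outside $p$;
2. at each nonroot $U$ with children $U_1,U_2$, $\psi_{U_1}+\psi_{U_2}\le(1+\eta)\psi_U$ outside $U$;
3. at each leaf $p$, $G(p,p)\mu_p+\sum_U\psi_U(p)\le(1+\eta)(1+\varepsilon)$, where $U$ ranges over the side blocks of $\{p\}$.

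If $\tilde G\mu\le1+\varepsilon$, the labels from Step 5 are valid. Conversely, in a valid assignment, induction gives $\varphi_U\le(1+\eta)^{\text{height}(U)}\psi_U$. Hence
$$\tilde G\mu\le(1+\eta)^{\ell+1}(1+\varepsilon)\le(1+\varepsilon)^2.$$
By (6), $\rho\mu$ is then a packing, where $\rho=(1-2\varepsilon)/(1+\varepsilon)^2$.

We maximize $\rho\,b\cdot\mu-W(\operatorname{supp}\mu)$ over valid assignments with $|\operatorname{supp}\mu|\le n$. The objective is a sum over leaves. A state at $U$ records its label, the labels of its side blocks, and the number of nonzero values inside $U$. Once the labels and counts of the two children are chosen, their subproblems are independent. So the maximum is computed exactly within the stated time.

**Step 7: conclusion.** Restrict $\mu^0$ to $F'$ and round it down to the allowed values. Its nonzero entries are at least $\kappa$, so rounding loses at most a factor $1+\varepsilon$. By (5), the result has valid labels. By (4), the optimum of Step 6 is therefore at least
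$$\frac{\rho(1-\varepsilon)}{1+\varepsilon}\,b\cdot\mu^0-W(O)\ge(1-6\varepsilon)\,b\cdot e_O-W(O).$$
Apply Lemma 1 to the computed packing $\rho\mu$, and take the set $S$ in the decomposition with the largest $b\cdot e_S$. Then $b\cdot e_S\ge\rho\,b\cdot\mu$ and $S\subseteq\operatorname{supp}\mu$. By (3), $\hat H(S)\ge(1-6\varepsilon)H(O)-W(O)$. ∎

## Appendix C: Proof of Theorem 1, Assertions 2 and 3

**Step 1: a quadratic objective.** Rescale so that $\kappa=\bar s=1$, and put $\alpha=\lambda u\in[0,1]^V$. Let $\Gamma_S=G_{VS}G_{SS}^{-1}G_{SV}$, which is positive semidefinite. By block inversion, $G-\Gamma_S$ is the inverse of the restriction of $A$ to $V\setminus S$, padded with zeros.

Thus $\Gamma_S(p,q)$ is the part of the path expansion of $G(p,q)$ that comes from paths meeting $S$. It lies in $[0,G(p,q)]$ and is monotone and submodular in $S$. It also equals $\mathbb E_pG(X_\tau,q)$, where $\tau$ is the hitting time of $S$. Define
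$$y=\mathbf1-\tfrac23\alpha,\qquad Q(S)=y^\top\Gamma_Sy.\tag{7}$$

By (3), $H(S)=\mathbf1^\top\alpha+(\mathbf1-\alpha)^\top\Gamma_S\mathbf1$. Since $\Gamma_S\mathbf1\le\mathbf1$, this is at least $\mathbf1^\top\Gamma_S\mathbf1$. Expanding gives
$$\mathbf1^\top\alpha+\tfrac98Q(S)-H(S)=\tfrac12(\tfrac12\mathbf1-\alpha)^\top\Gamma_S(\tfrac12\mathbf1-\alpha)\in[0,\tfrac18H(S)].$$
So a $(1-\varepsilon)$-approximation for $Q$ is an $\frac89(1-\varepsilon)$-approximation for $H$. If $\alpha$ is constant, $H$ is an affine function of $Q$ with nonnegative coefficients, and nothing is lost. It remains to show that Algorithm 2 has ratio $1-O(\varepsilon)$ for $Q$. Assume $\varepsilon\le1/3$.

Put $c=Gy\in[\frac13,1]^V$. Then
$$Q(S)=\max_{\operatorname{supp}\mu\subseteq S}\big(2c\cdot\mu-\mu^\top G\mu\big).\tag{8}$$
The maximizer $\mu_S=G_{SS}^{-1}G_{SV}y$ is nonnegative, because $G_{VS}G_{SS}^{-1}$ is the matrix of first-entry probabilities. Also $G\mu_S=\Gamma_Sy\le c$, so $\mu_S$ is a packing. Finally, $Q(S)=\mu_S^\top G\mu_S=c\cdot\mu_S\ge\|\mu_S\|_1/3$.

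Let $O$ be an optimal $n$-set, $Q^*=Q(O)$ and $\theta=Q^*/n$. The initial value is at least $\theta$, so Algorithm 2 stops after $O(\varepsilon^{-1}n\log n)$ moves. By submodularity, a set $S'$ with more than $n$ nodes has a node whose removal loses at most $Q(S')/|S'|\le\theta$.

Let $S$ be the output. Put
$$\delta=\mu_O-\mu_S,\qquad m=\mu_O+\mu_S,\qquad v=c-G\mu_S.$$
Then $v\ge0$, $v=0$ on $S$, and
$$Gm\le2,\qquad\|m\|_1\le6Q^*,\qquad m^\top Gm\le4Q^*,\qquad Q^*-Q(S)=2v\cdot\delta-\delta^\top G\delta.\tag{9}$$

**Step 2: choosing a scale.** Let $r(a)=O(\Lambda(\varepsilon a)^{-5})$ be a positive integer bound on the group size in Lemma 3 for $J=2/\varepsilon$ and $\zeta=\varepsilon a/4$. Set $a_1=\varepsilon^2$ and $a_{j+1}=\varepsilon^2a_j/(4r(a_j))$. The intervals
$$\Big[\frac{\varepsilon a_j}{2r(a_j)},\ \frac{a_j}{\varepsilon}\Big],\qquad j\le\lceil1/\varepsilon\rceil,$$
are disjoint. Give the ordered pair $(p,q)$ weight $m_pm_qG(p,q)$. For some $j$, the pairs with $\theta G(p,q)$ in the $j$th interval weigh at most $4\varepsilon Q^*$.

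Fix $a=a_j$, $r=r(a)$ and $t=\lceil r/\varepsilon^2\rceil$. Choose the constant $C$ of Algorithm 2 larger than $2tr$, $t/\varepsilon$ and $8\Lambda/(\varepsilon a)^2$ for every possible $j$. We may assume $n>C$.

**Step 3: large nodes.** Call $p$ *large* if $m_p>2\theta/a$. There are at most $3an\le3\varepsilon^2n$ large nodes.

For $p\in F\setminus S$, add $p$ and then remove the cheapest node. Local optimality and (8) give
$$v_p^2/G(p,p)\le Q(S\cup\{p\})-Q(S)\le2\theta.$$
Since $\sum_p\mu_O(p)^2G(p,p)\le Q^*$, the Cauchy–Schwarz inequality yields
$$2\sum_{p\text{ large}}v_p\delta_p\le2\sqrt{3\varepsilon^2n\cdot2\theta\cdot Q^*}\le5\varepsilon Q^*.\tag{10}$$

**Step 4: partitioning the other nodes.** Among the nodes of $S\cup O$ that are not large, set aside three kinds.

- *Nodes with $m_o<\varepsilon\theta$.* Their total $m$-mass is at most $2\varepsilon Q^*$.
- *Other nodes whose $K_o^+$ meets $B$.* By (c) there are at most $4\Lambda/(\varepsilon a)$ of them. Their mass is at most $8\Lambda\theta/(\varepsilon a^2)\le\varepsilon Q^*$.
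- *Nodes deleted by Lemma 3 from the remaining set.* The lemma applies because $Gm\le2$ and $m_o\ge\varepsilon\theta$. Their mass is at most $2n\zeta\cdot2\theta/a=\varepsilon Q^*$.

Let $X$ be the set of these nodes, so that $m(X)\le4\varepsilon Q^*$. The *parts* are the groups from Lemma 3 and the singletons of $X$. Write $\delta_i$ for the restriction of $\delta$ to part $i$. We claim that
$$\sum_i\delta_i^\top G\delta_i\le\delta^\top G\delta+38\varepsilon Q^*.\tag{11}$$

The singletons of $X$ contribute at most $2m(X)\le8\varepsilon Q^*$. Let $\delta'$ be $\delta$ with its entries on $X$ set to zero. Since $|\delta|\le m$ and $Gm\le2$,
$$\delta'^\top G\delta'\le\delta^\top G\delta+16\varepsilon Q^*.$$

Let $V^*$ be the union of the cores $K_o$ of all grouped nodes. Put $Z=\Gamma_{V\setminus V^*}$ and $G^\circ=G-Z$. By Lemma 3, $G^\circ$ is block diagonal, with one block for the union of the cores of each group.

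A large node $p$ lies in no core, because $G(p,o)\le G(p,p)\le2/m_p<a/\theta$. A grouped node that lies in any core also lies in its own core, by the same first inequality. Therefore
$$\sum_{\text{groups}}\delta_i^\top G^\circ\delta_i=\delta'^\top G^\circ\delta'\le\delta'^\top G\delta'.$$

It remains to bound the sum of $m_pm_qZ(p,q)$ over pairs in a common group. The hitting-time formula gives $0\le Z(p,q)\le\min\{G(p,q),a/\theta\}$. There are three ranges.

- If $\theta G(p,q)>a/\varepsilon$, then $Z(p,q)\le\varepsilon G(p,q)$. These pairs contribute at most $4\varepsilon Q^*$.
- Pairs in the interval chosen in Step 2 contribute at most $4\varepsilon Q^*$.
- The remaining pairs contribute at most $\|m\|_1\cdot r\cdot\frac{2\theta}{a}\cdot\frac{\varepsilon a}{2r\theta}\le6\varepsilon Q^*$.

This proves (11). Combining (9), (10) and (11),
$$\sum_i\big(2v\cdot\delta_i-\delta_i^\top G\delta_i\big)\ge Q^*-Q(S)-43\varepsilon Q^*.\tag{12}$$

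**Step 5: an improving move.** Add empty parts until there are $2n$, and choose $t$ of them uniformly without replacement. Put $\pi=t/(2n)\le\varepsilon$. On the chosen parts replace $S$ by $O$, and call the result $S'$. The vector $\mu_S+\sum_{\text{chosen}}\delta_i$ is supported on $S'$.

Two given parts are both chosen with probability at most $\pi^2$. So the cross terms in (8) cost at most $\pi^2m^\top Gm\le4\varepsilon\pi Q^*$ in expectation. By (12),
$$\mathbb E\,Q(S')-Q(S)\ge\pi\big(Q^*-Q(S)-47\varepsilon Q^*\big).$$

The size changes $d_i$ of the parts satisfy $\sum_id_i\le3\varepsilon^2n$ and $\sum_id_i^2\le2nr$. Hence $|S'|-n$ has mean at most $3\varepsilon^2\pi n$ and variance at most $tr$, and
$$\mathbb E(|S'|-n)_+\le3\varepsilon^2\pi n+\sqrt{tr}\le3\varepsilon\pi n.$$

Restore the size to $n$ by removing the cheapest nodes or adding arbitrary candidates. The expected loss is at most $3\varepsilon\pi Q^*$. The resulting set differs from $S$ in at most $2tr\le C$ nodes. By local optimality, its gain over $S$ is at most $\varepsilon Q^*/(2n)\le\varepsilon\pi Q^*$. It follows that $Q(S)\ge(1-51\varepsilon)Q^*$. Rescaling $\varepsilon$ completes the proof. ∎

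## Appendix D: Proofs of the Propositions

**Proof of Proposition 1.** Let $D(p)$ be the closed neighborhood of $p$ in $P$. For distinct $p,q\notin B$, the footprints intersect exactly when $pq$ is an edge of the saliency graph. This gives (a). Such an edge has transition probability at least $k_0/(d^2+\kappa)$, which gives (b).

Condition (c) is immediate if $|B|\le1$. Otherwise let $B^+$ consist of $B$ and its neighbors, so that $|B^+|\le(d^2+1)|B|$. For $y\in B$ and $o\in F$, the equation at $y$ gives
$$G(y,o)\le\frac{\sum_{q\in B^+}G(q,o)}{(|B|-1)k_0}.$$
Multiplying by $\mu_o$ and summing gives $\sigma_\mu(B)\le2(d^2+1)/k_0$. ∎

**Proof of Proposition 2.** Take a cubic graph with $F=V$ and $n=N-t$. Here $H$ is monotone, so we may assume $|S|=n$. Let $T=V\setminus S$ span $e(T)$ edges.

On $T$, the deficit $v=1-f$ satisfies $4v_p=1+\sum_{q\in T,\,q\sim p}v_q$. Hence $v_p\ge\frac14+\frac1{16}\deg_T(p)$, and
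$$H(S)\le N-t/4-e(T)/8,$$
with equality when $T$ is independent.

Try every $t$. When $t$ is the independence number, which is at least $N/4$, a $(1-\varepsilon)$-approximation has $e(T)\le8\varepsilon N$. It therefore yields an independent set of size at least $(1-32\varepsilon)t$. Maximum independent set is APX-hard on cubic graphs [23] and NP-hard on planar cubic graphs [24]. ∎
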